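# EVERY STATIONARY POINT OF A KERNEL cGAN WITH AN AUXILIARY LABEL GENERALIZES ON SMOOTH POSITIVE DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training the generator of a GAN is a nonconvex problem, whose stationary points include generators that collapse to one point and generators that memorize the data. The existing analysis of **conditional GANs (cGANs)** by **Vicinal Estimation (VE)** avoids this difficulty by running gradient descent on a density instead of a generator. We show that VE can remove the difficulty. We add one continuous auxiliary label that mixes the data with noise, draw it from a truncated exponential distribution, and penalize the derivative of the generator in this label.

Suppose that the conditional densities are label Lipschitz, are bounded below on a smooth bounded domain, and have $(d_y+5)/2$ Sobolev derivatives. For a Matérn kernel discriminator, a generator of unrestricted capacity and suitable hyperparameters, the loss satisfies a global Polyak–Łojasiewicz inequality down to the statistical error. *Every* stationary point has Wasserstein-2 generalization error $\mathcal O(N^{-1/(4+d_x)})$, where $N$ is the sample size and $d_x,d_y$ are the label and output dimensions. No larger exponent holds for all $d_y$. Stochastic gradient descent in function space reaches this error from any initialization in polynomially many steps. The bound also holds at every stationary point of an infinitely wide, continuous-depth residual generator with weight decay. The constants, unlike the exponent, depend on $d_y$.

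## 1 INTRODUCTION

**Generative Adversarial Networks (GANs)** learn a distribution by gradient descent on a generator. A theory of their generalization has to address two problems together. The first is the *Curse of Dimensionality*: in high dimension, a generator that reproduces $N$ samples from a bounded density has Wasserstein error of order at least $N^{-1/d_y}$. The second is *Spurious Stationary Points*: the loss is not convex in the generator, so training may stop far from a good solution. For **conditional GANs (cGANs)** with continuous labels, there is also at most one sample per label. Recent works treat parts of this picture:

- Yang & E (2021) prove a Wasserstein-2 bound of order $N^{-1/6}$ for a kernel discriminator with early stopping. The VE-cGAN paper (Anonymous, n.d.), which is our starting point, introduces the **Vicinal Estimate (VE)** to pool nearby labels and states the conditional bound $N^{-1/(6+2d_x)}$. Both papers run gradient descent on the generated *density*, in which the loss is a convex quadratic.

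- Chizat et al. (2026) study the gradient flow of a generator of unrestricted capacity against a Sobolev kernel on the torus. For the smoothness of a ReLU discriminator, their convergence theorem concerns the population loss and requires an initialization close to the target.

In this work we use a continuous label as a tool for optimization. We give the VE one more auxiliary label $\tau\in[0,1]$, along which the target moves from noise to data. All values of $\tau$ are trained together under one fixed loss. We prove that, if the distribution of $\tau$ decays at a sufficiently large constant exponential rate, then *any* generator with a small gradient is close to the true distribution in Wasserstein-2 distance. No early stopping, annealing schedule or condition on the training trajectory is needed.

For label Lipschitz conditional densities that are smooth and bounded below, the error is $\mathcal O(N^{-1/(4+d_x)})$. This is the best possible exponent that does not depend on $d_y$. It equals $1/4$ without labels and $1/5$ with a scalar label, compared with $1/6$ and $1/8$ above. To our knowledge, this is the first generalization bound with an output-dimension-free exponent that covers all stationary points of a GAN loss over a nonparametric class. Our assumptions differ from those of the two papers above, and we compare them at the end of section 5.

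Section 2 discusses earlier work and section 3 fixes the setting. Section 4 constructs the VE and the model, section 5 states the results, and section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORKS

**Optimization of kernel GANs:** With an optimal kernel discriminator, the generator minimizes a Maximum Mean Discrepancy (MMD) (Arbel et al., 2019). Alon et al. (2021) show that this loss is benign for several Gaussian models. Chizat et al. (2026) prove global convergence for the singular Coulomb kernel and local convergence for smoother Sobolev kernels. Rosenzweig et al. (2026) exhibit obstructions to global Polyak–Łojasiewicz (PL) inequalities for energy kernels. Global guarantees for modified algorithms have been obtained under a gradient dominance condition (Kang et al., 2026) or a source condition along the trajectory (Tian et al., 2026). For residual networks with kernel blocks, Barboni et al. (2022) prove a local PL inequality in regression. We change the loss, and derive a global inequality from assumptions on the true distribution.

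**Paths from noise to data:** Vicinal training with continuous labels was introduced by Ding et al. (2023). Noise-to-data paths appear in annealed GANs (Mehrjou et al., 2017) and in GANs whose discriminator sees a noise level (Wang et al., 2023). Realizing a mixture path by a flow is due to Moser (1965). Our penalty is the kinetic energy of Benamou & Brenier (2000), which Bredies & Fanzon (2020) use to regularize dynamic inverse problems. Completing the square in this energy underlies action matching (Neklyudov et al., 2023). Our use of it is a source condition argument in the sense of Burger & Osher (2004). Exponential weights combined with variations of time come from the variational theory of evolution equations (Mielke & Stefanelli, 2011; Serra & Tilli, 2012). The new step here is a shift of the label, corrected by the true flow, that gives a descent direction at every poor generator.

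**Minimax rates:** Niles-Weed & Berthet (2022) give Wasserstein rates for smooth densities bounded below, and Park et al. (2026) give the conditional rates. For fixed $d_y$, their wavelet estimators have a slightly better exponent than ours, with the same limit as $d_y\to\infty$. They do not involve the training of a generator.

## 3 PROBLEM SETUP

Labels $x$ lie in $\mathcal X=[0,1]^{d_x}$, and $d_x=0$ is the unconditional case. Images $y$ lie in a bounded connected open set $\mathcal Y\subset\mathbb R^{d_y}$ with smooth boundary. We write $d=d_y$ and $s=(d+3)/2$. The uniform density on $\mathcal Y$ is $p_0$, and $H^r$ is the $L^2$ Sobolev space of order $r$. We identify densities with their distributions.

For $\beta,R,L>0$, let $\mathcal P(\beta,R,L)$ be the set of **true distributions** $p_r$ on $\mathcal X\times\mathcal Y$ such that, for all labels $x,\bar x$,

$$p_r(\cdot|x)\ge\beta\ \text{ on }\mathcal Y,\qquad \|p_r(\cdot|x)\|_{H^{s+1}(\mathcal Y)}\le R,\qquad W_2(p_r(\cdot|x),p_r(\cdot|\bar x))\le L|x-\bar x|.\tag{1}$$

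The last condition is the **label Lipschitz** condition of the VE-cGAN paper. The label distribution is arbitrary and unknown. Given $N$ i.i.d. pairs from $p_r$, we measure the squared **generalization error** of a generated distribution $p_g$ by

$$\mathrm{Err}(p_g)=\mathbb E_{x\sim p_r}W_2^2(p_g(\cdot|x),p_r(\cdot|x)).\tag{2}$$

Discriminators belong to the reproducing kernel Hilbert space $\mathcal H$ of the Matérn kernel

$$k(y,y')=(1+|y-y'|)e^{-|y-y'|},\qquad y,y'\in\mathbb R^d.\tag{3}$$

Its Fourier transform is proportional to $(1+|\omega|^2)^{-s}$. Hence $\mathcal H=H^s(\mathbb R^d)$, and $\|f\|_{\mathcal H}$ is a constant multiple of $\|(1-\Delta)^{s/2}f\|_{L^2}$. On a ball, this is also the function space of ReLU random features (Bach, 2023). Since $\nabla_yk=-(y-y')e^{-|y-y'|}$, we have

$$0<k\le1,\qquad |\nabla_yk|\le\tfrac12,\qquad \|\nabla_y^2k\|_{\rm op}\le1,\qquad \|k(\cdot,y)-k(\cdot,y')\|_{\mathcal H}\le|y-y'|.\tag{4}$$

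We write $k*\mu=\int k(\cdot,y)\,d\mu(y)$, so that $\langle f,k*\mu\rangle_{\mathcal H}=\int f\,d\mu$.

The ordinary kernel GAN minimizes $\frac12\|k*(\hat p-\mu)\|_{\mathcal H}^2$, where $\hat p$ is the empirical distribution and $\mu$ is the law of $G(Z)$. Both problems from section 1 occur among its stationary points. A generator with $\mu=\hat p$ is a global minimizer. A constant generator whose value maximizes $k*\hat p$ is stationary, because $\nabla k*(\hat p-\mu)$ vanishes at that value.

## 4 VICINAL ESTIMATION ALONG A PATH

A VE replaces each conditional distribution by a mixture of conditional distributions, indexed by an auxiliary label. Our auxiliary label is a pair $(c,\tau)$.

Partition $\mathcal X$ into cubes $c$ of side $1/m$. Let $p_c$ be the law of $y$ given $x\in c$. Let $\hat p_c$ be the empirical distribution of the images whose labels lie in $c$, or the latent distribution if there are none. Now add one artificial label with conditional distribution $p_0$, and give it weight $1-\theta(\tau)$, where $\theta(\tau)=2\tau-\tau^2$. The true and empirical VEs at $(c,\tau)$ are

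$$\nu_\tau=(1-\theta(\tau))p_0+\theta(\tau)p_c,\qquad \hat\nu_\tau=(1-\theta(\tau))p_0+\theta(\tau)\hat p_c.\tag{5}$$

The analysis uses only the following property of the path $\nu_\tau$.

**Definition 1.** A **$B$-potential** is a function $\Phi\in\bigcap_{j=0}^2C^j([0,1];H^{s+2-j}(\mathbb R^d))$ with $\|\partial_\tau^j\Phi_\tau\|_{H^{s+2-j}}\le B$ for $j=0,1,2$ and all $\tau$. We write $v_\tau=\nabla\Phi_\tau$, and $\Psi_{\sigma,\tau}$ for the flow of $v$ from time $\sigma$ to time $\tau$. A path of compactly supported distributions is **$B$-regular** if $\nu_\tau=(\Psi_{0,\tau})_\#\nu_0$ for some $B$-potential with $\Phi_1=0$.

**Lemma 1.** *If $p_r\in\mathcal P(\beta,R,L)$, then for every cube of positive probability the path $\nu_\tau$ in (5) is $B$-regular, with $B$ depending only on $\mathcal Y,\beta,R$.*

The potential is unknown to the learner and is used only in the proofs.

### 4.1 cGAN USING THE AUXILIARY LABEL

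Each cube has its own generator and loss, so we describe the model for one measurable path of target distributions $\hat\nu_\tau$. The latent variable is $Z\sim\nu_0$, and the auxiliary label has density

$$\rho(\tau)=\frac{\Lambda e^{-\Lambda\tau}}{1-e^{-\Lambda}},\qquad 0\le\tau\le1.\tag{6}$$

For functions of $(\tau,z)$, put $\|u\|_\rho^2=\int_0^1\rho(\tau)\,\mathbb E|u_\tau(Z)|^2d\tau$. For functions of $\tau$ with values in $\mathcal H$ or $\mathcal H^d$, put $\|f\|_\rho^2=\int_0^1\rho(\tau)\|f_\tau\|_{\mathcal H}^2d\tau$. The generator is

$$G_\tau(z)=z+\int_0^\tau u_\sigma(z)\,d\sigma,\qquad u\in\mathcal U:=L^2(\rho\otimes\nu_0;\mathbb R^d),\tag{7}$$

and $\mu_\tau$ denotes the law of $G_\tau(Z)$. As in the VE-cGAN paper, its capacity is unrestricted. For $0<\lambda\le1$, the cGAN loss is

$$V(u,D)=\mathbb E_{\tau\sim\rho}\Big[\int D_\tau\,d(\hat\nu_\tau-\mu_\tau)-\tfrac12\|D_\tau\|_{\mathcal H}^2\Big]+\frac\lambda2\|u\|_\rho^2.\tag{8}$$

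The last term is a mean-square form of the label Lipschitz constraint. The optimal discriminator is $D^*_\tau=k*(\hat\nu_\tau-\mu_\tau)$, so the generator minimizes

$$J(u)=\tfrac12\|k*(\hat\nu-\mu)\|_\rho^2+\frac\lambda2\|u\|_\rho^2.\tag{9}$$

By Lemma 2 in the appendix, its gradient in $\mathcal U$ is

$$\nabla J(u)_\sigma(z)=\lambda u_\sigma(z)-\frac1{\rho(\sigma)}\int_\sigma^1\rho(\tau)\nabla D^*_\tau(G_\tau(z))\,d\tau.\tag{10}$$

Algorithm 1 is stochastic gradient descent with one real and one generated sample per step.

**Algorithm 1** Training of the generator

> **Input:** initial $u^0\in\mathcal U$, number of steps $T$, step size $\eta=\lambda^4/4$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $\tau_t\sim\rho$. Then draw $Y_t\sim\hat\nu_{\tau_t}$ and $Z_t\sim\nu_0$ independently.
> 2. Set $D_t=k(\cdot,Y_t)-k(\cdot,G^t_{\tau_t}(Z_t))$.
> 3. Set $u^{t+1}_\sigma(z)=(1-\eta\lambda)u^t_\sigma(z)+\eta\,\mathbf 1_{\{\sigma\le\tau_t\}}\,\rho(\sigma)^{-1}\nabla D_t(G^t_{\tau_t}(z))$.
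>
> **Output:** the generator $G^T$ of $u^T$.

No discretization is needed to run it. With $u^0=0$ and $\Gamma(\tau)=\int_0^\tau\rho(\sigma)^{-1}d\sigma$, we have

$$G^T_\sigma(z)=z+\eta\sum_{t<T}(1-\eta\lambda)^{T-1-t}\,\Gamma(\sigma\wedge\tau_t)\,\nabla D_t(G^t_{\tau_t}(z)).\tag{11}$$

This is a finite network that gains one layer per step, as in Nitanda & Suzuki (2018). It can be evaluated in $\mathcal O(T^2d)$ operations.

We also consider a **residual generator**, in which $\tau$ is the depth and each block lies in the same space as the discriminator. For $a\in L^2(\rho;\mathcal H^d)$, define

$$\partial_\tau G_\tau=a_\tau(G_\tau),\quad G_0(z)=z,\qquad J^{\rm res}(a)=J(a\circ G)+\frac{\lambda^2}2\|a\|_\rho^2.\tag{12}$$

We call $a$ stationary if all directional derivatives of $J^{\rm res}$ vanish at $a$.

## 5 ANALYSIS ON GENERALIZATION ERROR

In Theorems 1–4 the targets $\hat\nu_\tau$ are fixed and $\nu_\tau$ is any $B$-regular path. We assume $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on $d$ and $B$ and is defined in Appendix A.2. Constants $C$ depend only on $d,B,\Lambda$. In particular, neither $\Lambda_0$ nor $C$ depends on $\lambda$ or on the data.

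For $g\in C([0,1];H^{s+1})\cap C^1([0,1];H^s)$, put $[g]=\sup_\tau(\|g_\tau\|_{H^{s+1}}+\|\partial_\tau g_\tau\|_{H^s})$. Split the sampling error in any way into such a regular part $\xi$ and a remainder $\xi'$, and define the error level $\delta$ by

$$k*(\hat\nu_\tau-\nu_\tau)=\xi_\tau+\xi'_\tau,\qquad \delta^2=\lambda^2+[\xi]^2+\lambda^{-1}\|\xi'\|_\rho^2.\tag{13}$$

We first show that the training loss controls the distance to the true path.

**Theorem 1.** *There is a number $J_0\ge-C\delta^2$ such that every $u\in\mathcal U$ satisfies*

$$\sup_{\tau\in[0,1]}W_2^2(\mu_\tau,\nu_\tau)\le\frac C\lambda\,(J(u)-J_0).\tag{14}$$

In particular $J\ge J_0$. The central result is that the gradient controls the right-hand side everywhere.

**Theorem 2** (Global PL Inequality)**.** *Every $u\in\mathcal U$ satisfies*

$$J(u)-J_0\le C\delta^2+\frac8{\lambda^2}\|\nabla J(u)\|_\rho^2.\tag{15}$$

The proof compares $G_\tau$ with the generator $\Psi_{\tau-\epsilon,\tau}\circ G_{\tau-\epsilon}$. This generator makes the same mistakes as $G$, but at labels larger by $\epsilon$. The true flow enlarges each mistake by a factor $e^{\mathcal O(\epsilon)}$, while its weight in the loss falls by the factor $e^{-\Lambda\epsilon}$. The loss therefore decreases. The penalty ensures that the decrease is visible to first order.

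Theorem 2 gives a convergence guarantee, and its proof extends to the residual generator.

**Theorem 3** (Convergence from Any Initialization)**.** *If $T\ge64\lambda^{-6}\log\big((1+J(u^0))/\lambda^2\big)$, then Algorithm 1 satisfies $\mathbb EJ(u^T)-J_0\le C\delta^2$.*

**Theorem 4** (Residual Generator)**.** *The loss $J^{\rm res}$ has a stationary point, and every stationary point $a$ satisfies $J(a\circ G)-J_0\le C\delta^2$.*

We call a generator **trained** if it is one of the following:

1. a generator (7) with $\|\nabla J(u)\|_\rho\le\lambda^2$;
2. the output of Algorithm 1, with $T$ as in Theorem 3;
3. a stationary residual generator.

For the second kind, errors are averaged over the randomness of the algorithm. Generators of the first kind exist because, by Lemma 2, a gradient step of size $1/4$ lowers $J$ by at least $\|\nabla J\|_\rho^2/8$. Since $\lambda\le\delta$, Theorems 1–4 give:

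**Corollary 1.** *Every trained generator satisfies $\sup_\tau W_2^2(\mu_\tau,\nu_\tau)\le C\delta^2/\lambda$.*

We now apply this to the VE (5). For $x\in c$, let $p_g(\cdot|x)$ be the distribution $\mu_1$ of the generator for the cube $c$.

**Theorem 5** (Generalization Bound on $p_g$)**.** *Let $p_r\in\mathcal P(\beta,R,L)$. Fix $\Lambda\ge\Lambda_0$, with $B$ from Lemma 1, and set $m=\lceil N^{1/(4+d_x)}\rceil$ and $\lambda=m^{-2}$. There is a function $\mathcal R_N$ of the dataset such that every choice of trained generators satisfies*

$$\mathrm{Err}(p_g)\le\mathcal R_N,\qquad\text{where}\qquad \mathbb E\mathcal R_N\le C'N^{-\frac2{4+d_x}}.\tag{16}$$

*Here $C'$ depends only on $\mathcal Y,\beta,R,L,d_x,\Lambda$. Starting from $u^0=0$, Algorithm 1 needs $\mathcal O(N^3\log N)$ steps in total over all cubes.*

Thus the expected Wasserstein-2 error is $\mathcal O(N^{-1/(4+d_x)})$, even at the worst stationary point. The next bound shows that no larger exponent is valid for all $d_y$. It is the counterpart on smooth domains of the lower bound of Park et al. (2026), and we include its standard proof for completeness.

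**Theorem 6** (Optimality of the Exponent)**.** *Suppose that $\beta<p_0$ and $R>\|p_0\|_{H^{s+1}(\mathcal Y)}$. There is $c_0>0$ such that, for large $N$, every estimator $\hat p$ satisfies*

$$\sup_{p_r\in\mathcal P(\beta,R,L)}\mathbb E\,\mathbb E_{x\sim p_r}W_2(\hat p(\cdot|x),p_r(\cdot|x))\ge c_0N^{-\gamma},\qquad \frac1\gamma=4+d_x-\frac{18}{d_y+7}.\tag{17}$$

Finally, a real scalar label can play the role of $\tau$. In that case the conditional distributions need not have densities.

**Theorem 7** (Generalization Bound without Densities)**.** *Let the label be uniform on $[0,1]$, and suppose that $p_r(\cdot|x)=(\Psi_{0,x})_\#p_r(\cdot|0)$ for the flow of some $B$-potential. Let $p_r(\cdot|0)$ be any known compactly supported distribution, and use it as the latent distribution. Set $m=\lceil N^{1/3}\rceil$ and $\lambda=N^{-2/9}$, and let $\hat\nu_\tau=\hat p_c$ for the interval $c$ containing $\theta(\tau)$. Put $p_g(\cdot|\theta(\tau))=\mu_\tau$. If $\Lambda$ exceeds a threshold depending only on $d$ and $B$, there is a function $\mathcal R_N$ of the dataset such that every trained generator satisfies*

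$$\sup_{x\in[0,1]}W_2^2(p_g(\cdot|x),p_r(\cdot|x))\le\mathcal R_N,\qquad\text{where}\qquad \mathbb E\mathcal R_N\le CN^{-2/9}.\tag{18}$$

Three comments clarify the scope of these results:

- Theorem 5 asks for a smooth domain and one more derivative than the VE-cGAN paper, and it uses the Matérn norm in place of the ReLU feature norm. It makes no Lipschitz assumption on the trained generator.

- Theorem 5 also asks for a lower bound on the densities. The earlier bounds are stated without one, but their proofs bound $W_2$ by a multiple of the $L^2$ distance between densities. This step fails for densities that may vanish, since moving mass $\epsilon$ across a gap costs order $\sqrt\epsilon$ in $W_2$ (see Niles-Weed & Berthet, 2022).

- Only the exponents are independent of $d_y$. The threshold $\Lambda_0$ depends on $d_y$ and $B$, and our constants grow exponentially with $\Lambda$.

## 6 CONCLUSIONS AND FUTURE WORKS

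For smooth positive label Lipschitz densities, one exponentially distributed auxiliary label and a penalty on the label derivative exclude both collapse and memorization at all stationary points of a kernel cGAN. Gradient descent on the generator then attains the best generalization exponent that is independent of the output dimension.

The analysis covers gradient descent in function space and stationary points of an infinitely wide residual network. It does not cover weight-space training of a fixed finite architecture or the loss without the auxiliary label, and we report no experiments. It would be valuable to find natural classes on which the constants are polynomial in $d_y$.

## REFERENCES

I. Alon, A. Globerson, and A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452, 2021.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

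Anonymous. Improved generalization of cGAN using vicinal estimation. Manuscript under double-blind review, n.d.

M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.

F. Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.

R. Barboni, G. Peyré, and F.-X. Vialard. On global convergence of ResNets: From finite to infinite width using linear parameterization. NeurIPS, 2022.

J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 84, 2000.

K. Bredies and S. Fanzon. An optimal transport approach for solving dynamic inverse problems in spaces of measures. *ESAIM: M2AN*, 54, 2020.

M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 20, 2004.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

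X. Ding, Y. Wang, Z. Xu, W. J. Welch, and Z. J. Wang. Continuous conditional generative adversarial networks: Novel empirical losses and label input mechanisms. *IEEE TPAMI*, 45, 2023.

S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, and Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871, 2026.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

T. Kato and G. Ponce. Commutator estimates and the Euler and Navier–Stokes equations. *Comm. Pure Appl. Math.*, 41, 1988.

A. Mehrjou, B. Schölkopf, and S. Saremi. Annealed generative adversarial networks. arXiv preprint, 2017.

A. Mielke and U. Stefanelli. Weighted energy-dissipation functionals for gradient flows. *ESAIM: COCV*, 17, 2011.

J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120, 1965.

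K. Neklyudov, R. Brekelmans, D. Severo, and A. Makhzani. Action matching: Learning stochastic dynamics from samples. ICML, 2023.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 50, 2022.

A. Nitanda and T. Suzuki. Gradient layer: Enhancing the convergence of adversarial training for generative models. AISTATS, 2018.

S. Park, K.-S. Moon, and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

M. Rosenzweig, D. Slepčev, and L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

E. Serra and P. Tilli. Nonlinear wave equations as limits of convex minimization problems: Proof of a conjecture by De Giorgi. *Ann. of Math.*, 175, 2012.

M. E. Taylor. *Partial Differential Equations I–III*. Springer, second edition, 2011.

C. Tian, B. K. Sriperumbudur, A. Gretton, and Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884, 2026.

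A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Z. Wang, H. Zheng, P. He, W. Chen, and M. Zhou. Diffusion-GAN: Training GANs with diffusion. ICLR, 2023.

H. Yang and W. E. Generalization error of GAN from the discriminator's perspective. arXiv:2107.03633, 2021.

## A PROOF OF THE THEOREMS

We use the following standard facts on $\mathbb R^d$ and on $\mathcal Y$ (Taylor, 2011). If $q>d/2$, multiplication is bounded from $H^q\times H^r$ to $H^r$ for $0\le r\le q$. The space $H^s$ embeds in $C^{1,1/2}$. On $\mathcal Y$, if $f\in H^q$ with $q>d/2$ and $f\ge\beta>0$, then $\|1/f\|_{H^q}$ is bounded in terms of $\beta$ and $\|f\|_{H^q}$. For vector fields, $\nabla$ denotes the Jacobian matrix.

### A.1 Proof of Lemma 1

Constants in this proof depend only on $\mathcal Y,\beta,R$. The first two conditions in (1) are preserved by averaging, and $p_0\ge\beta$ because $p_c$ integrates to one. Hence $\nu_\tau\ge\beta$ and $\|\nu_\tau\|_{H^{s+1}(\mathcal Y)}\le C$.

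Let $E$ be the space of mean-zero functions in $H^{s+2}(\mathcal Y)$ with zero normal derivative. Let $E'$ be the space of mean-zero functions in $H^s(\mathcal Y)$. We claim that $\mathcal A_\tau\phi=-\nabla\cdot(\nu_\tau\nabla\phi)$ is an isomorphism from $E$ to $E'$ with $\|\mathcal A_\tau^{-1}\|\le C$.

For $f\in E'$, the Lax–Milgram theorem and the Poincaré inequality give a unique mean-zero weak Neumann solution of $\mathcal A_\tau\phi=f$, with $\|\phi\|_{H^1}\le C\|f\|_{L^2}$. Since $\nu_\tau\in C^1(\overline{\mathcal Y})$, dividing test functions by $\nu_\tau$ shows that $\phi$ is also a weak Neumann solution of

$$-\Delta\phi=(f+\nabla\nu_\tau\cdot\nabla\phi)/\nu_\tau.$$

A weak Neumann solution of $-\Delta\phi=g$ satisfies $\|\phi\|_{H^{r+2}}\le C(\|g\|_{H^r}+\|\phi\|_{H^1})$ for $r\ge0$ (Taylor, 2011, vol. I, §5.7, and interpolation). Together with the product estimate, this gives

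$$\|\phi\|_{H^{r+2}}\le C(\|f\|_{H^s}+\|\phi\|_{H^{r+1}}),\qquad 0\le r\le s.$$

Taking $r=0,1,\dots,\lfloor s\rfloor$ and then $r=s$ proves the claim.

Set $\Phi_\tau=\theta'(\tau)\mathcal A_\tau^{-1}(p_c-p_0)$. The operator $\mathcal A_\tau$ is a polynomial in $\tau$ with bounded coefficients. Thus $\Phi$ is smooth in $\tau$ with values in $E$, and it and its first two derivatives have norm at most $C$. Extend it to $\mathbb R^d$ by a bounded linear extension operator. The result is a $B$-potential, and $\Phi_1=0$ since $\theta'(1)=0$.

For every smooth $f$ on $\mathbb R^d$, the weak formulation gives $\frac d{d\tau}\int f\,d\nu_\tau=\int\nabla f\cdot v_\tau\,d\nu_\tau$. A solution of this continuity equation with bounded Lipschitz velocity is transported by the flow (Ambrosio et al., 2008, Proposition 8.1.8). Hence $\nu_\tau=(\Psi_{0,\tau})_\#\nu_0$. ∎

### A.2 Two Preliminary Estimates

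**Lemma 2.** *Let $u,u'\in\mathcal U$ have generators $G,G'$ and laws $\mu,\mu'$. Then*

$$\|k*(\mu'-\mu)\|_\rho\le\|G'-G\|_\rho\le\|u'-u\|_\rho,\tag{19}$$

*and, with $\nabla J$ given by (10),*

$$-\|G'-G\|_\rho^2\le J(u')-J(u)-\langle\nabla J(u),u'-u\rangle_\rho-\frac\lambda2\|u'-u\|_\rho^2\le\frac32\|G'-G\|_\rho^2.\tag{20}$$

*Proof.* The first inequality in (19) follows from (4). The second follows from Cauchy–Schwarz, since $\rho$ is decreasing. With $D^*=k*(\hat\nu-\mu)$, the first term of (9) changes by

$$-\int_0^1\rho(\tau)\,\mathbb E[D^*_\tau(G'_\tau)-D^*_\tau(G_\tau)]\,d\tau+\tfrac12\|k*(\mu'-\mu)\|_\rho^2.$$

By (4), $\|\nabla^2D^*_\tau\|_{\rm op}\le2$. So the first term here differs from $-\langle\nabla D^*(G),G'-G\rangle_\rho$ by at most $\|G'-G\|_\rho^2$. The second lies between $0$ and $\frac12\|G'-G\|_\rho^2$. Fubini's theorem and expansion of the penalty give (20). ∎

For $\sigma\le\tau$, let $U_{\sigma,\tau}$ be the adjoint in $\mathcal H$ of $f\mapsto f\circ\Psi_{\sigma,\tau}$. For $f\in\mathcal H^d$, let $Q_{\sigma,\tau}f=((\nabla\Psi_{\sigma,\tau})f)\circ\Psi_{\sigma,\tau}^{-1}$. The next lemma shows that these are bounded operators. The reproducing property then gives

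$$U_{\sigma,\tau}(k*\mu)=k*((\Psi_{\sigma,\tau})_\#\mu).\tag{21}$$

**Lemma 3.** *There is $A\ge1$, depending only on $d$ and $B$, such that $\|\nabla\Psi_{\sigma,\tau}\|_{\rm op}\le e^{A(\tau-\sigma)}$ and, for $S\in\{U,Q\}$,*

$$\|S_{\sigma,\tau}\|\le e^{A(\tau-\sigma)},\qquad \|S_{\sigma,\tau}g-g\|_{\mathcal H}\le C(\tau-\sigma)\|g\|_{H^{s+1}}.\tag{22}$$

*Proof.* The bound on $\nabla\Psi$ follows from Grönwall's inequality, since $\nabla v$ is bounded.

Let $P=(1-\Delta)^{s/2}$. The commutator estimate of Kato & Ponce (1988) states that

$$\|P(fg)-fPg\|_{L^2}\le C(\|\nabla f\|_\infty\|g\|_{H^{s-1}}+\|f\|_{H^s}\|g\|_\infty).$$

Also, $\int(v\cdot\nabla Pf)Pf=-\frac12\int(\nabla\cdot v)(Pf)^2$. Since $s>d/2+1$, these facts and the product estimate give

$$|\langle v_\tau\cdot\nabla f,f\rangle_{\mathcal H}|\le\tfrac A2\|f\|_{\mathcal H}^2,\qquad \|(\nabla v_\tau)f\|_{\mathcal H}\le\tfrac A2\|f\|_{\mathcal H}\tag{23}$$

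for a suitable $A=A(d,B)$. The first bound holds for scalar or vector $f\in C_c^\infty$, and the second for vector $f$.

Assume first that $v$ is smooth in space and that $f\in C_c^\infty$. The function $f_\sigma=f\circ\Psi_{\sigma,\tau}$ solves $\partial_\sigma f_\sigma=-v_\sigma\cdot\nabla f_\sigma$. By (23) and Grönwall's inequality, $\|f_\sigma\|_{\mathcal H}\le e^{A(\tau-\sigma)}\|f\|_{\mathcal H}$. Moreover,

$$|\langle g,f_\sigma-f\rangle_{\mathcal H}|\le C\int_\sigma^\tau\|g\|_{H^{s+1}}\|v_t\cdot\nabla f_t\|_{H^{s-1}}\,dt\le C(\tau-\sigma)\|g\|_{H^{s+1}}\|f\|_{\mathcal H}.$$

Density and duality give (22) for $U$.

For $Q$, put $\mathcal L_\tau f=(\nabla v_\tau)f-v_\tau\cdot\nabla f$. Then $\partial_\tau Q_{\sigma,\tau}f=\mathcal L_\tau Q_{\sigma,\tau}f$, so (23) gives the first bound. The second follows from $Q_{\sigma,\tau}g-g=\int_\sigma^\tau Q_{t,\tau}\mathcal L_tg\,dt$ and $\|\mathcal L_tg\|_{\mathcal H}\le C\|g\|_{H^{s+1}}$.

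For general $v$, mollify in space, which does not increase $B$. The flows, their inverses and their Jacobians converge locally uniformly. A sequence that is bounded in $\mathcal H$ and converges pointwise also converges weakly, so all the estimates pass to the limit. ∎

We set $\Lambda_0=4A+2$. In particular, $\Lambda\ge6$.

### A.3 Proof of Theorem 1

Define

$$r_\tau=u_\tau-v_\tau(G_\tau),\qquad \psi_\tau=\Lambda\Phi_\tau-\partial_\tau\Phi_\tau-\tfrac12|v_\tau|^2.$$

Definition 1 and the product estimate give $[\psi]\le C$. For almost every $(\tau,z)$, the chain rule gives

$$\tfrac12|u_\tau|^2=\tfrac12|r_\tau|^2+\frac d{d\tau}\Phi_\tau(G_\tau)-\big(\partial_\tau\Phi_\tau+\tfrac12|v_\tau|^2\big)(G_\tau).$$

Take expectations, multiply by $\rho$ and integrate by parts. Since $\rho'=-\Lambda\rho$, $\Phi_1=0$ and $G_0(z)=z$, we obtain

$$\tfrac12\|u\|_\rho^2=\tfrac12\|r\|_\rho^2+\langle\psi,k*\mu\rangle_\rho-\rho(0)\,\mathbb E\Phi_0(Z).$$

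Put $\zeta=\xi-\lambda\psi$ and $w=k*(\mu-\nu)-\zeta$, so that $[\zeta]\le C\delta$. Substituting into (9) and completing the square yields

$$J(u)=J_0+\tfrac12\|w-\xi'\|_\rho^2+\frac\lambda2\|r\|_\rho^2,\tag{24}$$

where $J_0$ does not depend on $u$. For the generator $G_\tau=\Psi_{0,\tau}$, we have $r=0$ and $w=-\zeta$. Since $J\ge0$, it follows that $J_0\ge-\frac12\|\zeta+\xi'\|_\rho^2\ge-C\delta^2$.

Next, the identity $\partial_\sigma\Psi_{\sigma,\tau}=-(\nabla\Psi_{\sigma,\tau})v_\sigma$ gives

$$\frac d{d\sigma}\Psi_{\sigma,\tau}(G_\sigma)=\nabla\Psi_{\sigma,\tau}(G_\sigma)\,r_\sigma.\tag{25}$$

By Lemma 3, for $\sigma\le\tau$,

$$|G_\tau-\Psi_{\sigma,\tau}(G_\sigma)|\le e^{A(\tau-\sigma)}\int_\sigma^\tau|r_t|\,dt.\tag{26}$$

Take $\sigma=0$. The pair $(G_\tau(Z),\Psi_{0,\tau}(Z))$ couples $\mu_\tau$ and $\nu_\tau$, so $W_2^2(\mu_\tau,\nu_\tau)\le e^{2A}\|r\|_\rho^2/\rho(1)$. Now (14) follows from (24). ∎

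### A.4 Proof of Theorem 2

Let $\mathcal E=\frac12\|w\|_\rho^2+\frac\lambda2\|r\|_\rho^2$. By (24) and (13),

$$J(u)-J_0\le2\mathcal E+\delta^2.\tag{27}$$

For $0<\epsilon\le1/\Lambda$, define the shifted generator

$$G^\epsilon_\tau(z)=\begin{cases}\Psi_{0,\tau}(z),&\tau\le\epsilon,\\ \Psi_{\tau-\epsilon,\tau}(G_{\tau-\epsilon}(z)),&\tau\ge\epsilon.\end{cases}$$

The two formulas agree at $\tau=\epsilon$, so $G^\epsilon$ is absolutely continuous in $\tau$. We mark the quantities associated with it by the superscript $\epsilon$.

**Lemma 4.** *We have $u^\epsilon\in\mathcal U$, and*

$$\|G^\epsilon-G\|_\rho^2\le\frac{4\epsilon^2}\lambda\,\mathcal E,\qquad J(u^\epsilon)-J(u)\le-\frac{\Lambda\epsilon}4\,\mathcal E+C\epsilon\delta^2.\tag{28}$$

*Proof.* Apply (26) with $\sigma=\max(\tau-\epsilon,0)$. Since $\rho$ is decreasing and $e^{2A\epsilon}\le e^{1/2}<2$, Cauchy–Schwarz gives $\|G^\epsilon-G\|_\rho^2\le2\epsilon^2\|r\|_\rho^2$. This proves the first inequality.

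We have $r^\epsilon_\tau=0$ for $\tau<\epsilon$. For $\tau>\epsilon$, (25) gives

$$r^\epsilon_\tau=\nabla\Psi_{\tau-\epsilon,\tau}(G_{\tau-\epsilon})\,r_{\tau-\epsilon}.\tag{29}$$

Since $\rho(\tau)=e^{-\Lambda\epsilon}\rho(\tau-\epsilon)$, it follows that

$$\|r^\epsilon\|_\rho^2\le e^{(2A-\Lambda)\epsilon}\|r\|_\rho^2\le e^{-\Lambda\epsilon/2}\|r\|_\rho^2.\tag{30}$$

In particular, $u^\epsilon=r^\epsilon+v(G^\epsilon)$ belongs to $\mathcal U$.

For $\tau<\epsilon$ we have $\mu^\epsilon_\tau=\nu_\tau$, and so $w^\epsilon_\tau=-\zeta_\tau$. For $\tau\ge\epsilon$, the map $\Psi_{\tau-\epsilon,\tau}$ sends $\mu_{\tau-\epsilon}$ to $\mu^\epsilon_\tau$ and $\nu_{\tau-\epsilon}$ to $\nu_\tau$. By (21),

$$w^\epsilon_\tau=U_{\tau-\epsilon,\tau}w_{\tau-\epsilon}+(U_{\tau-\epsilon,\tau}\zeta_{\tau-\epsilon}-\zeta_\tau).$$

By (22), the term in parentheses has norm at most $C\epsilon[\zeta]$. Hence

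$$\|w^\epsilon_\tau\|_{\mathcal H}^2\le(1+\epsilon)e^{2A\epsilon}\|w_{\tau-\epsilon}\|_{\mathcal H}^2+C(1+\epsilon^{-1})\epsilon^2[\zeta]^2.$$

Integrate against $\rho$, using $\int_0^\epsilon\rho\le C\epsilon$ on the initial interval. Since $2A+1\le\Lambda/2$, we obtain

$$\|w^\epsilon\|_\rho^2\le e^{-\Lambda\epsilon/2}\|w\|_\rho^2+C\epsilon[\zeta]^2.\tag{31}$$

As $e^{-t/2}\le1-t/3$ on $[0,1]$, (30) and (31) give $\mathcal E^\epsilon-\mathcal E\le-\frac{\Lambda\epsilon}3\mathcal E+C\epsilon\delta^2$.

Finally, (24) gives $J(u^\epsilon)-J(u)=\mathcal E^\epsilon-\mathcal E-\langle w^\epsilon-w,\xi'\rangle_\rho$. By (19) and $\|\xi'\|_\rho\le\sqrt\lambda\,\delta$,

$$|\langle w^\epsilon-w,\xi'\rangle_\rho|\le2\epsilon\delta\sqrt{\mathcal E}\le\frac\epsilon2\mathcal E+2\epsilon\delta^2.$$

The lemma follows because $\Lambda/3-1/2\ge\Lambda/4$. ∎

To prove Theorem 2, take $\epsilon=\lambda/\Lambda$. Then $\|G^\epsilon-G\|_\rho^2\le\lambda\mathcal E/9$, and (20) gives

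$$J(u^\epsilon)-J(u)\ge\langle\nabla J(u),u^\epsilon-u\rangle_\rho+\frac\lambda2\|u^\epsilon-u\|_\rho^2-\frac\lambda9\mathcal E\ge-\frac{\|\nabla J(u)\|_\rho^2}{2\lambda}-\frac\lambda9\mathcal E.$$

By (28), the left side is at most $-\frac\lambda4\mathcal E+C\lambda\delta^2$. Since $\frac14-\frac19\ge\frac18$, we conclude that $\mathcal E\le C\delta^2+4\lambda^{-2}\|\nabla J(u)\|_\rho^2$. Now (15) follows from (27). ∎

### A.5 Proof of Theorem 3

This is the usual argument under a PL inequality (Karimi et al., 2016). Write a step as $u^{t+1}=u^t-\eta g_t$. Given $u^t$, the mean of $g_t$ is $\nabla J(u^t)$ by (10). Its variance in $\mathcal U$ is at most $\Gamma(1)$, since $|\nabla D_t|\le1$. By Lemma 2, $\lambda\le1$ and $\eta\le1/4$,

$$\begin{aligned}\mathbb E[J(u^{t+1})\mid u^t]&\le J(u^t)-\eta\|\nabla J(u^t)\|_\rho^2+2\eta^2\big(\|\nabla J(u^t)\|_\rho^2+\Gamma(1)\big)\\&\le J(u^t)-\frac\eta2\|\nabla J(u^t)\|_\rho^2+C\eta^2.\end{aligned}$$

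Using (15) and $\eta\le\lambda^2\delta^2$, we get

$$\mathbb EJ(u^{t+1})-J_0\le\Big(1-\frac{\eta\lambda^2}{16}\Big)\big(\mathbb EJ(u^t)-J_0\big)+C\eta\lambda^2\delta^2.$$

Iterating and using $J_0\ge-C\delta^2$ gives $\mathbb EJ(u^T)-J_0\le e^{-\lambda^6T/64}J(u^0)+C\delta^2$. For the stated $T$, the first term is at most $\lambda^2\le\delta^2$. ∎

### A.6 Proof of Theorem 4

Let $G$ be the flow of $a$ and put $u=a\circ G$. Here $C_a$ denotes constants that may also depend on $a$, $\lambda$ and the targets.

*Step 1: the derivative.* For $b\in L^2(\rho;\mathcal H^d)$, let $h$ solve

$$\dot h_\tau=\nabla a_\tau(G_\tau)h_\tau+b_\tau(G_\tau),\qquad h_0=0.$$

Let $X$ be the flow of $a+b$ minus $G$, and suppose that $|X|\le M$ everywhere. Since $\mathcal H$ embeds in $C^{1,1/2}$,

$$|\dot X_\tau-\nabla a_\tau(G_\tau)X_\tau-b_\tau(G_\tau)|\le M\|b_\tau\|_{\mathcal H}+CM^{3/2}\|a_\tau\|_{\mathcal H}.$$

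Grönwall's inequality bounds $|X-h|$ by $C_a(M\|b\|_\rho+M^{3/2})$. Substituting this back gives

$$\|\dot X-\dot h\|_\rho\le C_a(M\|b\|_\rho+M^{3/2}).\tag{32}$$

If $b$ is replaced by $tb$ with $t\to0$, then $M=\mathcal O(|t|)$. So (32) and Lemma 2 show that the directional derivatives exist, and stationarity means that

$$\langle\nabla J(u),\dot h\rangle_\rho+\lambda^2\langle a,b\rangle_\rho=0\qquad\text{for every }b.\tag{33}$$

*Step 2: existence.* A minimizing sequence $a^n$ is bounded, so we may assume that it converges weakly to some $a$. For each $z$, the functions $\tau\mapsto\int_0^\tau(a^n_\sigma-a_\sigma)(G_\sigma(z))\,d\sigma$ are equicontinuous and tend to zero pointwise, hence uniformly. Grönwall's inequality gives $G^n\to G$ pointwise, with uniformly bounded differences. The first term of (9) therefore converges, and the bounded sequence $u^n$ converges weakly to $u$. Both penalties are weakly lower semicontinuous, so $a$ is a minimizer and hence stationary.

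*Step 3: a stationary $a$ is bounded in $\tau$.* Take $b=a\mathbf 1_I$ for a measurable set $I\subset[0,1]$. Then $|h|\le C_a\int_I\|a_\tau\|_{\mathcal H}\,d\tau$. By (10), $\nabla J(u)-\lambda u$ is bounded, and $\langle u,b(G)\rangle_\rho\ge0$. So (33) yields

$$\lambda^2\int_I\rho(\tau)\|a_\tau\|_{\mathcal H}^2\,d\tau\le C_a\int_I\|a_\tau\|_{\mathcal H}\,d\tau.$$

Since $I$ is arbitrary, $\|a_\tau\|_{\mathcal H}\le C_a$ almost everywhere.

*Step 4: the shift.* Define $a^\epsilon_\tau=v_\tau$ for $\tau<\epsilon$, and

$$a^\epsilon_\tau=Q_{\tau-\epsilon,\tau}a_{\tau-\epsilon}+(v_\tau-Q_{\tau-\epsilon,\tau}v_{\tau-\epsilon})\qquad\text{for }\tau\ge\epsilon.$$

By (29), the flow of $a^\epsilon$ is $G^\epsilon$. The derivation of (31), with $(a,-v,Q)$ in place of $(w,\zeta,U)$, gives $\|a^\epsilon\|_\rho^2\le\|a\|_\rho^2+C\epsilon$, because $[v]\le C$. With (28) and $\lambda\le\delta$, this shows that

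$$J^{\rm res}(a^\epsilon)-J^{\rm res}(a)\le-\frac{\Lambda\epsilon}4\mathcal E+C\epsilon\delta^2.\tag{34}$$

By Step 3, $r=(a-v)\circ G$ is bounded, so (26) gives $|G^\epsilon-G|\le C_a\epsilon$. Apply (20), (32) and (33) with $b=a^\epsilon-a$:

$$J^{\rm res}(a^\epsilon)-J^{\rm res}(a)\ge\frac{\lambda^2}2\|b\|_\rho^2-C_a\epsilon\|b\|_\rho-C_a\epsilon^{3/2}\ge-C_a\epsilon^{3/2}.$$

Combine this with (34), divide by $\epsilon$ and let $\epsilon\to0$. We obtain $\mathcal E\le C\delta^2$, with $C$ independent of $a$. The theorem follows from (27). ∎

### A.7 Proof of Theorems 5 and 7

The norm $\|k(\cdot,y)\|_{H^{s+1}}$ is finite and does not depend on $y$, because $2(s-1)=d+1>d$. Let the cube $c$ have probability $\pi_c>0$ and contain $N_c$ training labels. Given $N_c$, its images are i.i.d. from $p_c$. The variance formula in a Hilbert space, and the triangle inequality when $N_c=0$, give

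$$\mathbb E\|k*(\hat p_c-p_c)\|_{H^{s+1}}^2\le C\,\mathbb E\frac1{N_c+1}\le\frac C{N\pi_c}.\tag{35}$$

*Theorem 5.* For the cube $c$, choose $\xi_\tau=\theta(\tau)\,k*(\hat p_c-p_c)$ and $\xi'=0$ in (13). The resulting error level satisfies $\mathbb E\delta_c^2\le\lambda^2+C/(N\pi_c)$. For $x\in c$, convexity of $W_2^2$ under mixtures and (1) give $W_2^2(p_c,p_r(\cdot|x))\le L^2d_x/m^2$. Since $\nu_1=p_c$, Lemma 1, Corollary 1 and the triangle inequality yield

$$\mathrm{Err}(p_g)\le\mathcal R_N:=\frac C\lambda\sum_c\pi_c\delta_c^2+\frac{2L^2d_x}{m^2}.$$

There are $m^{d_x}$ cubes, so

$$\mathbb E\mathcal R_N\le C'\Big(m^{-2}+\frac{m^{d_x+2}}N\Big)\le C'N^{-2/(4+d_x)}.$$

By (4), $J(0)\le1$. The total number of steps is therefore $\mathcal O(m^{d_x+12}\log(2m))=\mathcal O(N^3\log N)$.

*Theorem 7.* The path $\nu_\tau=p_r(\cdot|\theta(\tau))$ is generated by the potential $\theta'(\tau)\Phi_{\theta(\tau)}$, which vanishes at $\tau=1$. It is therefore $B'$-regular, where $B'$ is an absolute multiple of $B$. Choose $\xi=0$ and $\xi'=k*(\hat\nu-\nu)$. Since $v$ is bounded, (4) gives $\|k*(p_c-p_r(\cdot|x))\|_{\mathcal H}\le C/m$ for $x\in c$. Together with (35), this gives

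$$\mathbb E\|\xi'\|_\rho^2\le C(m^{-2}+m/N)\le CN^{-2/3}.$$

Corollary 1 now proves (18) with $\mathcal R_N=C(\lambda+\lambda^{-2}\|\xi'\|_\rho^2)$. ∎

### A.8 Proof of Theorem 6

Constants here may depend on all the fixed parameters. Let the labels be uniform, and put

$$\ell=N^{-1/(2s+2+d+d_x(s+2))},\qquad h=1/\lceil\ell^{-(s+2)}\rceil.$$

Partition $\mathcal X$ into cubes $c$ of side $h$. Let $\phi_c$ be the copy, rescaled to $c$, of a fixed nonzero $\phi\ge0$ in $C_c^\infty((0,1)^{d_x})$. If $d_x=0$, take $\phi_c=1$. For large $N$, choose of the order of $\ell^{-d}$ disjoint cubes $y_j+(0,\ell)^d$ inside $\mathcal Y$. For a fixed nonzero $\chi\in C_c^\infty((0,1)^d)$, put $g_j(y)=(\partial_1\chi)((y-y_j)/\ell)$. For signs $\omega_{cj}$ and a small constant $\alpha>0$, define

$$p_\omega(y|x)=p_0+\alpha\ell^{s+1}\sum_{c,j}\omega_{cj}\phi_c(x)g_j(y).$$

Each $g_j$ integrates to zero. We have $\|\sum_j\pm g_j\|_{H^r}\le C\ell^{-r}$ for integer $r$ because the supports are disjoint, and for real $r\ge0$ by interpolation. Thus the first two conditions in (1) hold when $\alpha$ is small.

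Along a unit-speed segment of labels, $p_\omega$ solves a continuity equation with a smooth flux in the direction of $y_1$. This flux is compactly supported in $\mathcal Y$ and bounded by $C\alpha\ell^{s+2}/h\le C\alpha$. The velocity is therefore at most $C\alpha/\beta$. Its flow proves the label Lipschitz condition when $\alpha$ is small.

Changing one sign changes the law of the dataset by at most $CN\alpha^2\ell^{2s+2+d}h^{d_x}\le C\alpha^2$ in Kullback–Leibler divergence. Take $\alpha$ small enough that this is at most $1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), for any estimator of the signs there is an $\omega$ at which it gets a fixed positive fraction of them wrong in expectation.

For a conditional distribution $p$, put $S_{cj}(p)=\int_c\int g_j(y)\,p(dy|x)\,dx$. Then $S_{cj}(p_\omega)=c_1\omega_{cj}\ell^{s+1+d}h^{d_x}$ for a constant $c_1>0$. Estimate $\omega_{cj}$ by the sign of $S_{cj}(\hat p)$. Every function $\ell\sum_j\pm g_j$ is $C$-Lipschitz, so

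$$\int_{\mathcal X}W_2(\hat p(\cdot|x),p_\omega(\cdot|x))\,dx\ge\frac\ell C\sum_{c,j}|S_{cj}(\hat p)-S_{cj}(p_\omega)|\ge\frac{c_1}C\,\ell^{s+2+d}h^{d_x}\cdot\#\{\text{wrong signs}\}.$$

There are of the order of $\ell^{-d}h^{-d_x}$ signs, so the worst-case risk is at least $c_0\ell^{s+2}$. Since $(2s+2+d)/(s+2)=4-18/(d+7)$, this is (17). ∎
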